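# The Exact Exponent of Data-aware Covariance Estimation from Compressed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center receives $m$ of the $d$ entries of each of $n$ Gaussian vectors and must estimate every entry of their covariance matrix to within $\epsilon$. Random projections need about $(d/m)^2$ vectors for this task. We show that data-aware sampling needs only $(d/m)^{2/(1+\epsilon)}$, up to subpolynomial factors, for every fixed $\epsilon\in(0,1)$ and every $m\ge2$. The covariance matrix is arbitrary, with variances at most one. No data-aware scheme has a smaller exponent. The estimator uses a constant number of rounds of feedback. For $\epsilon<1/2$, the exponent returns to $2$ if either feedback or data-awareness is removed.

## I. Introduction

Many uses of a covariance matrix depend on its individual entries. A gene relevance network, for example, is obtained by thresholding them [3], and sparse principal components are determined by small submatrices. Without compression, $O(\epsilon^{-2}\log d)$ Gaussian vectors determine all entries to within $\epsilon$.

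In distributed applications, a remote site may be able to transmit only $m\ll d$ numbers per vector. A message with $m$ entries shows about $m^2$ of the $d^2$ pairs, which suggests that the sample size must grow by a factor $(d/m)^2$. Azizyan, Krishnamurthy and Singh [2] proved this for random projections. Chen, Yang, Zhao, Lyu and King [1] proposed to look at each vector before compressing it. Their estimator, DACE, favors large entries and improves on random projections when $\|\mathbf x\|_1/\|\mathbf x\|_2\ll\sqrt d$. For general Gaussian data, its guarantee has the same quadratic loss. This leaves open whether data-awareness can change the exponent when the covariance has no structure.

We answer this question for entrywise error. The contributions are as follows.

- First, we give a Tail-Aware Covariance Estimator (TACE) that learns an arbitrary covariance matrix from about $(d/m)^{2/(1+\epsilon)}$ vectors. Its messages contain only raw entries and their indices. To our knowledge, no subquadratic bound was known without structural assumptions.
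- Second, we prove that this exponent is optimal among all data-aware schemes. In terms of the exponent, learning the whole matrix is no harder than locating one correlated pair among independent coordinates.
- Third, we show that the gain needs data-awareness and feedback together. Adaptively chosen projections cannot beat the quadratic law, and neither can any data-aware rule without feedback.

## II. Problem Definition and Related Work

### A. Notations and Problem Definition

Let $\mathcal C_d$ be the set of $d\times d$ covariance matrices with diagonal entries at most $1$. The vectors $\mathbf x_1,\dots,\mathbf x_n$ are i.i.d. $\mathcal N(\mathbf 0,\mathbf C)$ with $\mathbf C\in\mathcal C_d$. We assume $2\le m\le d$ and write $N=d/m$. Each vector is compressed once, separately from the others, by an encoder of one of two kinds.

- A *data-oblivious* encoder sends $\mathbf A^T\mathbf x$, where $\mathbf A\in\mathbb R^{d\times m}$ is chosen without seeing $\mathbf x$.
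- A *data-aware* encoder sees $\mathbf x$, chooses $S\subseteq[d]$ with $|S|\le m$, and sends $S$, the exact entries $\mathbf x_S$, and $\ell_0$ arbitrary side bits. Its budget is $\ell=m\log(3d)+\ell_0$.

All encoders may depend on a shared random seed. With *feedback*, they may also depend on earlier messages, and we do not charge for this downlink. A *round* is a batch of vectors whose encoders depend only on earlier batches. DACE, with its two norms stored to $O(\log d)$ bits, is data-aware without feedback and has $\ell=O(m\log d)$.

A scheme is *$\epsilon$-accurate* if its output satisfies
$$\mathbb P\Big(\max_{i,j}|\widehat C_{ij}-C_{ij}|\le\epsilon\Big)\ge\tfrac23\qquad\text{for all }\mathbf C\in\mathcal C_d .$$
Constants may depend on $\epsilon$ and on the slack allowed in the exponent, but not on $d$, $m$, $\ell_0$ or $\mathbf C$. The notation $\widetilde O$ also hides a constant power of $\log d$.

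### B. Related Work

Earlier work falls into three streams.

- *Compressive covariance estimation.* Random projections give entrywise error $\widetilde O(N/\sqrt n)$, which is minimax for those measurements up to logarithms [2]. Uniform sampling after preconditioning is studied in [4], and weighted sampling in [1].
- *Communication constraints.* Shamir [5] and Dagan and Shamir [6] prove quadratic lower bounds for detecting one correlated pair when the correlation is polynomially small. Barnes, Han and Özgür [7] bound the Fisher information of a quantized sample. These results concern small perturbations and do not exclude a polynomial gain at constant $\epsilon$. Hadar and Shayevitz [8] transmit the index of an extreme sample to estimate a correlation between two parties.
- *Extremes and hashing.* The number $2/(1+\epsilon)$ is the joint tail exponent of a Gaussian pair [9] and a familiar exponent in nearest-neighbor search [10], [11]. Dense clusters are the main obstacle in extending such bounds from random point sets to arbitrary ones. Andoni and Razenshteyn [11] remove them by recentering. Andoni and Zhang [12] explain why this does not suffice when all pairs matter, and construct spanners on $d$ points with $d^{2-\Omega(\epsilon^2)}$ edges. In those problems the points are known. Here their geometry has to be learned from the messages.

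Several tools are borrowed. Lemma 1 uses matching pursuit [13]. Lemma 2 is similar in spirit to the block decompositions studied in [16]. Lemma 3 is a semi-ladder argument as in [15], and Lemma 5 localizes Occam's razor [14]. Lemma 6 rests on the level-two inequality [17], and Lemma 7 is a Hellinger chain rule of the type in [18].

## III. Our Proposal

### A. Method and Algorithm

Put $\kappa=2\epsilon/(1+\epsilon)$, so that the target exponent is $2-\kappa$. Two standard Gaussians with correlation $\epsilon$ both exceed $\sqrt{2\log N}$ with probability about $N^{-(2-\kappa)}$. If the remaining coordinates are independent, only about $m$ of them are this large, so the pair fits into a message. For a general matrix, the same event can lift polynomially many other coordinates over the threshold. TACE removes these competitors.

Fix an integer $R\ge4/(1-\kappa)$ and set
$$\eta=\frac1R,\qquad \xi=\frac{\eta(1-\kappa)}2,\qquad \zeta=\frac{\xi}{4\cdot3^R},$$
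$$K=N^\kappa,\qquad M_r=dN^{-(r-1)\eta},\qquad n_0=\lceil N^{2-\kappa+8\eta}\rceil .$$
Let $\delta$ be a sufficiently small absolute multiple of $\epsilon\eta$. Two further constants, $\theta_0\le\delta$ and $Q$, are supplied by Lemma 2.

**Queries.** To *query* a set $S$ with $|S|\le m$, the center requests $\mathbf x_S$ from $O(\log d)$ fresh vectors. By Bernstein's inequality, this gives every entry of $\mathbf C$ in $S\times S$ to any prescribed constant accuracy, with probability at least $1-d^{-20}$. Querying all pairs takes $\widetilde O(N^2)$ vectors.

**Residuals.** The center queries the diagonal and the rows of a random set of *landmark* coordinates. From each $x_k$ it subtracts a short combination of landmarks (Lemma 1). The resulting vector $\mathbf y$ has a covariance matrix $\mathbf G$ with at most $K$ entries of magnitude above $\delta$ in each row.

The matrix $\mathbf C-\mathbf G$ involves only landmark rows, with coefficients of bounded total magnitude. We choose the query accuracy so that $\mathbf C-\mathbf G$ is known entrywise to within $\delta$, and so that a query of $S$ yields estimates $\widehat G_{ab}$, $a,b\in S$, with error at most $\delta$.

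A site adds independent Gaussian noise of variance $(1-\widehat G_{kk})_+$ to $y_k$. The resulting vector $\mathbf u$ has variances in $[1-\delta,1+\delta]$ and off-diagonal covariances $G_{kl}$. For $0\le\beta\le1$, define
$$t_\beta=\sqrt{2\beta\log N},\qquad T_\beta(\mathbf u)=\{k:|u_k|\ge t_\beta\}.$$

**Charts.** The center records what it learns about the large entries of $\mathbf G$ in *charts*. A chart consists of:

- a graph on $Qd$ vertices, called *atoms*, with maximum degree at most $N^{2\zeta}$;
- a list $Z_a$ of at most $Q$ atoms for each $a\in[d]$, with no atom on more than $dN^{-2\eta}$ lists;
- an exceptional set $J\subseteq[d]$ with $|J|\le dN^{-\eta}$.

Let $\operatorname{dist}(a,b)\in[0,\infty]$ be the least graph distance between an atom of $Z_a$ and an atom of $Z_b$. This need not be a metric. The chart *explains* a pair $\{a,b\}$ if $\operatorname{dist}(a,b)\le1$ or the pair meets $J$. We write $\operatorname{dist}_r$ for the minimum over the first $r$ charts, with $\operatorname{dist}_0\equiv\infty$.

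**Pruning.** In stage $r$, call $b\in[d]$ a *witness* for a set $T$ if at most $M_{r-1}$ elements $a\in T$ have $\operatorname{dist}_{r-1}(a,b)>3^{r-1}$. The pruned set is
$$T^*=\{a\in T:\ \operatorname{dist}_{r-1}(a,b)>3^r\text{ for some witness }b\}.\tag{1}$$
This set is always small (Lemma 3). We will show that the two ends of an undiscovered large entry serve as witnesses for each other, so both survive.

**Algorithm 1 (TACE)**

1. Draw and query the landmarks. Compute the residuals by Lemma 1 with parameters $(\theta_0,K)$. Set $J_0=\emptyset$.
2. For $r=1,\dots,R$:
   - (a) For each of $2n_0$ fresh vectors, form $T=T_{r\eta}(\mathbf u)\setminus J_{r-1}$. Send a uniformly random subset $S\subseteq T^*$ of size $\min\{m,|T^*|\}$.
   - (b) Query each $S$. Let $F$ be the set of pairs in $S$ with $|\widehat G_{ab}|>2\delta$.
   - (c) Choose as the $r$-th chart any chart that explains all pairs in the first $n_0$ sets $F$.
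   - (d) Flag every index that occurs in at least $mN^{3\eta}$ pairs of the last $n_0$ sets $F$ that this chart does not explain, counted with multiplicity. Form $J_r$ by adding to $J_{r-1}$ the flagged indices and the chart's exceptional set.
3. Let $\widehat C_{ij}$ be a queried value if one exists. Otherwise use the estimate of $(\mathbf C-\mathbf G)_{ij}$.
4. Call $\{i,j\}$ *deferred* if it meets $J_R$ or $\operatorname{dist}_R(i,j)\le3^R$. Cover the deferred pairs by smaller principal submatrices, and re-estimate those recursively as specified in Appendix B-F.

### B. Primary Provable Results

**Theorem 1.** *Fix $\epsilon\in(0,1)$ and $\nu>0$. For all $2\le m\le d$, there is an $\epsilon$-accurate data-aware scheme with no side bits and $O(1)$ rounds that uses*
$$n=\widetilde O\Big((d/m)^{\frac2{1+\epsilon}+\nu}\Big)$$
*vectors.*

The proof is in Appendix B-F. The next theorem shows that the exponent cannot be lowered and that both features of the scheme are needed.

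**Theorem 2.** *Fix $\epsilon,\nu\in(0,1)$. There is $c>0$ such that every $\epsilon$-accurate scheme satisfies the following.*

*(a) If it is data-aware, with any amount of feedback, then $n\ge c\,(d/\ell)^{\frac2{1+\epsilon}-\nu}$.*

*(b) If it is data-oblivious, with any amount of feedback, then $n\ge c\,(d/m)^2$.*

*(c) If it is data-aware without feedback and $\epsilon<1/2$, then $n\ge c\,(d/\ell)^2$.*

*Parts (a) and (b) hold even if all variances are known to equal $1$. So does part (c) when $\epsilon<1/28$.*

The proof is in Appendix B-I. Table I combines the two theorems with the scheme that queries all pairs.

**Table I.** Optimal exponent of $d/m$, for $\epsilon<1/2$ and $\ell=O(m\log d)$.

| Compression | Without feedback | With feedback |
|---|---|---|
| Data-oblivious | $2$ | $2$ |
| Data-aware | $2$ | $2/(1+\epsilon)$ |

Solving for $\epsilon$ gives the limiting minimax error, including its constant.

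**Corollary 1.** *Let $d\to\infty$ with $m\le d^{1-\Omega(1)}$, $\ell=O(m\log d)$ and $n=\lceil(d/m)^\alpha\rceil$, where $1<\alpha<2$. The least error achievable by data-aware schemes with feedback tends to $2/\alpha-1$. For data-oblivious schemes it tends to $1$. Without feedback, its lower limit is at least $1/2$.*

**Remark 1.** With two entries per vector and $n=d^{1.9}$, the limiting error is $1/19$. At this sample size, no choice of projections has asymptotically smaller worst-case error than outputting the zero matrix.

**Remark 2.** The gain comes from the Gaussian tails. For vectors in $\{\pm1\}^d$, a planted pair has likelihood ratio $1\pm\rho x_ix_j\le2$. The proof of Theorem 2(a) then gives $n\ge c(d/\ell)^2$ even with feedback. Hence Theorem 1 does not extend to all sub-Gaussian distributions.

### C. Computational Complexity

Theorem 1 is a statement about sample size. Step 2(c) is an exhaustive search, and the constants grow very quickly as $\nu\to0$. If charts, pruning and recursion are omitted, the method runs in polynomial time and remains subquadratic.

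**Theorem 3.** *Fix $\epsilon\in(0,1)$ and $\nu>0$. There is a polynomial-time, three-round, $\epsilon$-accurate data-aware scheme with no side bits that uses $n=\widetilde O(N^{2+\nu}/K')$ vectors, where*
$$K'=\min\big\{N^{2\epsilon/(1+\epsilon)},\ d^{\,2\epsilon/(1+3\epsilon)}\big\}.$$
*This attains the optimal exponent when $m\ge d^{2\epsilon/(1+3\epsilon)}$, and hence for every $\epsilon$ when $m\ge\sqrt d$.*

The proof is in Appendix B-G.

### D. Analysis on Downstream Tasks

Suppose that every entry of $\widehat{\mathbf C}$ has error at most $\epsilon$. Thresholding $|\widehat C_{ij}|$ at $\tau$ gives a relevance network that contains all pairs with $|C_{ij}|>\tau+\epsilon$ and none with $|C_{ij}|<\tau-\epsilon$.

Every $k$-sparse unit vector $\mathbf w$ also satisfies $|\mathbf w^T(\widehat{\mathbf C}-\mathbf C)\mathbf w|\le\epsilon\|\mathbf w\|_1^2\le k\epsilon$. The best $k$-sparse component of $\widehat{\mathbf C}$ therefore explains variance within $2k\epsilon$ of the optimum. For fixed $k$ and fixed accuracy, both tasks have subquadratic sample complexity for every $\mathbf C\in\mathcal C_d$.

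## IV. Conclusion

For entrywise estimation of a Gaussian covariance matrix, data-aware sampling with feedback lowers the exponent of the compression cost from $2$ to exactly $2/(1+\epsilon)$. The results concern fixed accuracy and do not address the spectral norm. It remains open whether the optimal exponent can be reached in polynomial time for all $m$.

## Appendix A. Preliminaries

For the upper bounds we may assume $N\ge(c_0\log d)^{c_0}$ with $c_0$ a large constant, since otherwise querying all pairs costs $\widetilde O(1)$ vectors. Constants and logarithms are then smaller than each fixed positive power of $N$ that appears below. Lemmas 2 and 4 use this convention.

Call vectors $v_1,\dots,v_d$ in the unit ball of a Hilbert space *$(\theta,K)$-spread* if every $w$ in the unit ball has $|\langle w,v_k\rangle|>\theta$ for at most $K$ indices $k$. We apply this to random variables, with covariance as the inner product. If $\|w\|\le1$ and $|\langle w,v_k\rangle|\ge\theta$ for all $k\in I$, then Cauchy–Schwarz gives
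$$\theta^2|I|^2\le\sum_{k,l\in I}|\langle v_k,v_l\rangle|.\tag{2}$$

**Lemma 1 (landmarks).** *For each $\theta\in(0,1)$ there are $A=A(\theta)\ge1$ and $\gamma>0$ with the following property. Let $\|v_k\|\le1$ for $k\in[d]$, let $K>0$ be arbitrary, and let $\Lambda$ contain each index independently with probability $\min\{1,A\log d/K\}$.*

*With probability at least $0.99$ over $\Lambda$, any $\gamma$-accurate estimates of $\langle v_k,v_z\rangle$, for $k\in[d]$ and $z\in\Lambda$, allow one to compute in polynomial time linear combinations $p_k$ of the $v_z$, $z\in\Lambda$, such that, with $y_k=v_k-p_k$:*

*(i) each $p_k$ has at most $A$ terms, and their coefficients have total magnitude at most $A$;*

*(ii) $\min\{|\langle p_a,y_b\rangle|,|\langle p_b,y_a\rangle|\}\le\theta$ for all $a,b$;*

*(iii) the $y_k$ lie in the unit ball and are $(\theta,K)$-spread.*

**Lemma 2 (charts exist).** *There are constants $\theta_0\le\delta$ and $Q$ such that every $(\theta_0,N^\kappa)$-spread family $v_1,\dots,v_d$ has a chart that explains all pairs with $|\langle v_a,v_b\rangle|>\delta$.*

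**Lemma 3 (pruning).** *For any charts and any set $T$, the set in (1) satisfies $|T^*|=O(M_{r-1})$.*

**Lemma 4 (planting).** *Let $\mathbf u$ be centered Gaussian, with variances in $[1-\delta,1+\delta]$ and off-diagonal covariances $G_{kl}\in[-1,1]$. Fix $i\ne j$ with $|G_{ij}|\ge\epsilon-\delta$. On an auxiliary probability space there are random sets $T^+_\beta,T^-_\beta\subseteq[d]$, $0\le\beta\le1$, with unions $\bar T_\beta=T_\beta^+\cup T_\beta^-$, such that:*

*(i) both sets contain $i$ and $j$, and $\bar T_\beta$ decreases as $\beta$ increases;*

*(ii) $\mathbb E\,\Phi(T_\beta(\mathbf u))\ge N^{-(2-\kappa)\beta-\eta/2}\,\mathbb E\,\Phi(T_\beta^\pm)$ for every function $\Phi\ge0$;*

*(iii) for $k\notin\{i,j\}$, the probability that $k\in\bar T_\beta$ is at most $N^{-\kappa\beta+\eta/2}$ if one of $|G_{ki}|,|G_{kj}|$ is at most $3\delta$, and at most $N^{-\beta+\eta/2}$ if both are.*

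**Lemma 5 (generalization).** *Let $F,F_1,\dots,F_n$ be i.i.d. random sets of pairs, each involving at most $m$ indices. Let $\mathcal H$ be a family of graphs on $[d]$ with at most $e^{\lambda|U|}$ distinct restrictions to each $U\subseteq[d]$. Let $H\in\mathcal H$ be chosen as a function of $F_1,\dots,F_n$ so as to contain them all. Then*
$$\mathbb E|F\setminus H|\le e\,m^2(\lambda N+1)/n,$$
*where $|F\setminus H|$ is read as $0$ if no such graph exists.*

For the lower bounds, write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and let $fP$ be the law of $f(\mathbf x)$ when $\mathbf x\sim P$.

**Lemma 6 (one message).** *Let $f$ be a deterministic data-aware encoder with budget $\ell$. There are functions $q_{ij}:\mathbb R^d\times\mathbb R^d\to[0,1]$, depending only on $f$, with $\sum_{i<j}q_{ij}\le4e\ell^2$ pointwise and the following property. If $P$ is a product law and $dP'=L(x_i,x_j)\,dP$ has the same one-dimensional marginals, then*
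$$\mathsf H^2(fP,fP')\le12\,\mathbb E\big[L(x_i,x_j)\,q_{ij}(\mathbf x,\mathbf x')\big],$$
*where $\mathbf x,\mathbf x'$ are independent with law $P$.*

**Lemma 7 (many messages).** *Let $P'\ll P$ be two laws of the seed and messages, with the same law for the seed. Let $h_\tau$ be the squared Hellinger distance between the two conditional laws of message $\tau$ given the past, and let $h=\mathbb E_P\sum_\tau h_\tau$. Then $\mathrm{TV}(P,P')\le2\sqrt h+9h$.*

We also use two standard results.

**Theorem 4 (Bonami; [17, Theorem 9.21]).** *A polynomial $V$ of degree at most two in independent uniform signs satisfies $\|V\|_p\le(p-1)\|V\|_2$ for all $p\ge2$.*

**Theorem 5 (Ramsey).** *For every $k$ there is $D$ such that every $k$-coloring of the pairs of $[D]$ contains a monochromatic triangle.*

## Appendix B. Theoretical Proofs

### A. Proof of Lemma 1

Set
$$\mu=\theta^2/8,\quad E=e^{1/\mu},\quad h=\frac{\mu}{3E},\quad \gamma=\frac hE,\quad \lambda_s=\frac{\mu}{1+sh}.$$
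For each $k$, start from $y=v_k$. After $s$ steps, look for $z\in\Lambda$ whose estimated inner product with $y$ exceeds $\lambda_s$ in magnitude. If there is one, subtract $\pm hv_z$ from $y$, using the estimated sign. Otherwise stop, and record $y_k=y$ and $s_k=s$.

As long as $1+sh\le E$, the estimation error is at most $\gamma E=h$, and $\lambda_s\ge3h$. The next step then lowers $\|y\|^2$ by at least $2h(\lambda_s-h)-h^2\ge h\lambda_s$. Hence, by induction, every step count $s$ that is reached satisfies
$$\mu\log(1+sh)\le\sum_{s'<s}h\lambda_{s'}\le1,$$
so $1+sh\le E$ throughout. This gives $\|y_k\|\le1$, and it gives (i) when $A\ge E/h$.

At termination, $|\langle y_k,v_z\rangle|\le2\lambda_{s_k}$ for all $z\in\Lambda$. Therefore
$$|\langle y_k,p_l\rangle|\le2\lambda_{s_k}s_lh\le2\mu\qquad\text{whenever }s_l\le s_k,\tag{3}$$
which proves (ii).

Over all choices of $\Lambda$ and of the estimates, there are at most $d(2d+1)^{E/h}$ possible outcomes $(y,s)$. Fix one. If the set $\{l:|\langle y,v_l\rangle|>2\lambda_s\}$ has more than $\theta^2K/4$ elements, then $\Lambda$ misses it with probability at most $d^{-A\theta^2/4}$. For large $A$, with probability $0.99$ no such set is missed.

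On this event, each $k$ has $|\langle y_k,v_l\rangle|\le2\mu$ for all but $\theta^2K/4$ indices $l$. By (3), $|\langle y_k,y_l\rangle|\le\theta^2/2$ for all but $\theta^2K/4$ of the indices $l$ with $s_l\le s_k$. For $I=\{k:|\langle w,y_k\rangle|>\theta\}$, inequality (2) now gives
$$\theta^2|I|^2\le\tfrac12\theta^2|I|^2+\tfrac12\theta^2K|I|.$$
Thus $|I|\le K$. ∎

### B. Proof of Lemma 2

We apply Lemma 1 repeatedly and use the landmarks as atoms. Put $L=\lceil1/\zeta\rceil$ and $K_l=N^{\kappa-l\zeta}$, so that $K_L<1$. Set $\theta_L=\delta/(3L)$, and define backwards
$$\sigma_l=\theta_{l+1}/A(\theta_{l+1}),\qquad\theta_l=\sigma_l^2/2\qquad(l=L-1,\dots,0).$$

*Atoms.* Let $v^0=v$. Given the $(\theta_l,K_l)$-spread family $v^l$, apply Lemma 1 with parameters $(\theta_{l+1},K_{l+1})$ and exact inner products. This gives landmarks $\Lambda_l$ and residuals $v_k^{l+1}=v_k^l-p_k^l$.

Join distinct $z,z'\in\Lambda_l$ if $|\langle v_z^l,v_{z'}^l\rangle|>\theta_l$. Each index has at most $K_l$ potential neighbors, and the expected number of these in $\Lambda_l$ is $O(N^\zeta\log d)$. By Chernoff's bound, we can fix $\Lambda_l$ so that the conclusions of Lemma 1 hold and all degrees are at most $N^{2\zeta}$. The atom graph is the disjoint union of these $L$ graphs, padded with isolated atoms.

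*Lists.* Let
$$Y_a^l=\{z\in\Lambda_l:|\langle v_a^l,v_z^l\rangle|>\sigma_l\}.$$
For every $l$, put into $Z_a$ the landmarks used by $p_a^l$, together with a maximal independent subset $I$ of $Y_a^l$. By (2), $\sigma_l^2|I|^2\le|I|+\sigma_l^2|I|^2/2$, so $|I|\le2/\sigma_l^2$. All lists therefore have length at most a constant $Q\ge L$.

*Large entries are explained.* Suppose $|\langle v_a,v_b\rangle|>\delta$. Since $K_L<1$, we have $|\langle v_a^L,v_b^L\rangle|\le\theta_L$. So for some $l$, the difference
$$\langle v_a^l,v_b^l\rangle-\langle v_a^{l+1},v_b^{l+1}\rangle=\langle p_a^l,v_b^{l+1}\rangle+\langle v_a^l,p_b^l\rangle$$
has magnitude above $2\theta_L\ge2\theta_{l+1}$. By Lemma 1(ii), after possibly exchanging $a$ and $b$, the first term has magnitude at most $\theta_{l+1}$. The second then exceeds $\theta_{l+1}$ in magnitude.

By Lemma 1(i), some landmark $z$ used by $p_b^l$ lies in $Y_a^l$. By maximality, $z$ equals or is adjacent to some $z'\in Z_a\cap Y_a^l$. Hence $\operatorname{dist}(a,b)\le1$.

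*Overloaded atoms.* At most $QN^{2\eta}$ atoms lie on more than $dN^{-2\eta}$ lists. Delete them from all lists, and let $J$ consist of the indices $a$ for which some $Y_a^l$ contains a deleted atom. Since $v^l$ is spread, an atom lies in at most $N^\kappa$ of the sets $Y_a^l$. As $\kappa\le1-4\eta$, we get $|J|\le QN^{2\eta+\kappa}\le dN^{-\eta}$. If $a,b\notin J$, the atoms $z,z'\in Y_a^l$ above are not deleted, so the pair is still explained. ∎

### C. Proof of Lemma 3

Take the disjoint union of the first $r-1$ charts and concatenate their lists, which then have length at most $RQ$. Put $s=3^{r-1}$, and let $D$ be the constant of Theorem 5 for $(RQ)^2$ colors.

Suppose $|T^*|>DM_{r-1}$. Each witness is farther than $s$ from at most $M_{r-1}$ elements of $T$. We can therefore choose successively $a_1,\dots,a_D\in T^*$ and witnesses $b_1,\dots,b_D$ with
$$\operatorname{dist}_{r-1}(a_k,b_k)>3s,\qquad\operatorname{dist}_{r-1}(a_l,b_k)\le s\quad(k<l).$$

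Color the pair $k<l$ by the positions, in the lists of $a_l$ and $b_k$, of two atoms at distance at most $s$. Let $k<l<o$ be a monochromatic triangle. Its color selects one atom from each of $a_l,b_k,a_o,b_l$. In this order, consecutive atoms are within distance $s$. Hence $\operatorname{dist}_{r-1}(a_l,b_l)\le3s$, a contradiction. ∎

### D. Proof of Lemma 4

Changing the sign of $u_j$ if necessary, assume $g=G_{ij}>0$. In this proof the constants in $O(\delta)$ are absolute. Let
$$w=\frac{(1+g-\delta)(u_i+u_j)}{\operatorname{Var}(u_i+u_j)},\qquad\mathbf u=w\,\mathbf a+\mathbf u^\perp,$$
where $\mathbf u^\perp$ is independent of $w$. Then $a_k=\operatorname{Cov}(u_k,u_i+u_j)/(1+g-\delta)$, so $a_i,a_j\ge1$. Also $\operatorname{Var}w=(1+g)/2+O(\delta)$.

Let $\mathbf v$ have the law of $\mathbf u^\perp$ conditioned on $|u_i^\perp|,|u_j^\perp|\le3$. This event is symmetric and has probability at least $1/2$. Let $s$ be independent and uniform on $[3,4]$. Define
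$$T_\beta^\pm=T_\beta\big((t_\beta+s)\mathbf a\pm\mathbf v\big).$$
Both sets contain $i$ and $j$. Their union is
$$\bar T_\beta=\{k:|a_k|s+|v_k|\ge(1-|a_k|)t_\beta\},$$
which decreases with $\beta$. This proves (i).

On $[t_\beta+3,t_\beta+4]$, the density of $w$ is at least $2N^{-2\beta/(1+g)-\eta/4}$, because $\delta\ll\eta$ and $N$ is large. Thus
$$\mathbb E\,\Phi(T_\beta(\mathbf u))\ge N^{-2\beta/(1+g)-\eta/4}\,\mathbb E\,\Phi(T_\beta^\pm).\tag{4}$$
Since $2/(1+g)\le2-\kappa+2\delta$, this proves (ii).

Applying (4) to the indicator that a set contains $i,j,k$ gives
$$\mathbb P(k\in\bar T_\beta)\le2N^{2\beta/(1+g)+\eta/4}\,\mathbb P(i,j,k\in T_\beta(\mathbf u)).\tag{5}$$

Suppose first that $|G_{kb}|\le3\delta$ for some $b\in\{i,j\}$. On the event in (5), one of the four variables $\pm u_k\pm u_b$ is at least $2t_\beta$. Each has variance at most $2+8\delta$. The event therefore has probability at most $4N^{-2\beta+O(\delta)}$.

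Suppose next that both covariances have magnitude at most $3\delta$, and put $V=1+2/(1+g)$. On the same event, one of the eight variables $(\pm u_i\pm u_j)/(1+g)\pm u_k$ is at least $Vt_\beta$. Each has variance at most $V+O(\delta)$. The probability is then at most $8N^{-V\beta+O(\delta)}$.

Substituting these two bounds into (5) proves (iii). ∎

### E. Proof of Lemma 5

Fix $U\subseteq[d]$. Let $\mathrm{err}_U(H)$ be the probability, over $F$ alone, that $F\setminus H$ has a pair inside $U$. It depends only on the restriction of $H$ to $U$. A restriction with error above $x$ is consistent with all $n$ samples with probability at most $e^{-nx}$. A union bound and integration give
$$\mathbb E\,\mathrm{err}_U(H)\le(\lambda|U|+1)/n.$$

Now let $U$ contain each index independently with probability $1/m$, so that $\mathbb E|U|=N$. Given $F$ and $H$, let $S$ be the set of indices involved in $F$. The events $U\cap S=\{a,b\}$, for $\{a,b\}\in F\setminus H$, are disjoint. Each has probability at least $m^{-2}(1-1/m)^{m-2}\ge1/(em^2)$. Averaging over $U$ proves the lemma. ∎

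### F. Proof of Theorem 1

We analyze Algorithm 1. It stops with an arbitrary output if no chart can be found or if one of the size bounds below fails. The number of vectors is therefore bounded deterministically.

**1) Cost of Steps 1–3.** With probability $0.99$ there are $\widetilde O(d/K)$ landmarks, so Step 1 takes $\widetilde O(N^2/K)$ vectors. Step 2 takes $\widetilde O(n_0)$ vectors. The total is $\widetilde O(N^{2-\kappa+8\eta})$, in $O(1)$ rounds.

With probability at least $0.98$, the conclusions of Lemma 1 hold and all queries are accurate. From now on we condition on a successful Step 1. When the queries are accurate, every pair in a set $F$ has $|G_{ab}|>\delta$, so Lemma 2 guarantees a chart in Step 2(c).

**2) Flags.** Given the past, the sets $F$ in stage $r$ are i.i.d. The pairs inside a set $U$ that a chart explains are determined by three items for each $a\in U$: whether $a$ is exceptional, the list $Z_a$, and the neighbors of the atoms on that list. Lemma 5 therefore applies with $\lambda=O(N^{2\zeta}\log d)\le N^\eta$.

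The expected number of flagged indices is at most
$$\frac{2n_0}{mN^{3\eta}}\cdot\frac{e\,m^2(N^{1+\eta}+1)}{n_0}=O(dN^{-2\eta}).$$
Hence $|J_R|\le2RdN^{-\eta}$ with probability $1-O(N^{-\eta})$.

Given the $r$-th chart, let $w_b$ be the expected number of pairs containing $b$, in a fresh set $F$, that this chart does not explain. One set contributes at most $m$ such pairs. By Chernoff's bound, an index with $n_0w_b\ge2mN^{3\eta}$ escapes flagging with probability at most $\exp(-N^{3\eta}/4)$. Thus, with probability at least $0.99$, in every stage
$$w_b\le2mN^{-(2-\kappa)-5\eta}\qquad\text{for all }b\notin J_r.\tag{6}$$

**3) Every large residual entry is queried or deferred.** Fix $i\ne j$ with $|G_{ij}|\ge\epsilon-\delta$. Call the pair *open* after stage $r$ if $i,j\notin J_r$ and $\operatorname{dist}_r(i,j)>3^R$. An open pair was open at all earlier stages.

Take the sets of Lemma 4, independently of Step 2. For a fixed history of the algorithm, let $\mathcal E_r$ be the event in the auxiliary space that
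$$\big|\{k\in\bar T_{r\eta}\setminus J_r:\operatorname{dist}_r(k,b)>3^r\}\big|\le M_r\qquad\text{for both }b\in\{i,j\}.\tag{7}$$

*Claim.* If the pair is open after stage $r$ and (6) has held so far, then $\mathbb P(\mathcal E_r)\ge1-O(N^{-\eta/2})$.

For $r=0$ this holds because $M_0\ge d$. Let $r\ge1$ and $\beta=r\eta$.

Suppose that the pair is open after stage $r-1$ and that $\mathcal E_{r-1}$ occurs. Run Step 2(a) on $T=T_\beta^\pm\setminus J_{r-1}$. By Lemma 4(i), $T\subseteq\bar T_{(r-1)\eta}\setminus J_{r-1}$, so both $i$ and $j$ are witnesses. Consequently $T^*$ contains $i$, $j$, and every $k\in T$ with $\operatorname{dist}_{r-1}(k,b)>3^r$ for some $b\in\{i,j\}$.

By Lemma 3, $|T^*|=O(mN^{1-\beta+2\eta})$. So any two given elements of $T^*$ are sent together with probability at least
$$p=c\,N^{-2(1-\beta)-4\eta},\tag{8}$$
for a constant $c>0$.

Now assume that the pair is still open after stage $r$, and fix $b\in\{i,j\}$. The count in (7) is at most $2+V_b+U_b$. Here $V_b$ counts its elements $k\notin\{i,j\}$ with $|G_{kb}|\le3\delta$, and $U_b$ counts those with $|G_{kb}|>3\delta$.

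At most $K$ indices have covariance of magnitude above $3\delta$ with the other end of the pair. Lemma 4(iii) gives
$$2+\mathbb EV_b\le2+N^{\kappa(1-\beta)+\eta/2}+dN^{-\beta+\eta/2}\le3M_rN^{-\eta/2}.\tag{9}$$

To bound $U_b$, let $\Phi(T')$ be the expected number of unexplained pairs containing $b$ in $F$, given that $T_\beta(\mathbf u)=T'$. Then $w_b=\mathbb E\,\Phi(T_\beta(\mathbf u))$.

Consider an index $k$ counted by $U_b$. It lies in $T_\beta^+$ or $T_\beta^-$, and on $\mathcal E_{r-1}$ it survives pruning there, because $\operatorname{dist}_{r-1}\ge\operatorname{dist}_r$. The $r$-th chart does not explain $\{k,b\}$. If this pair is sent, it enters $F$ with probability at least $1/2$. Hence, on $\mathcal E_{r-1}$,
$$\Phi(T_\beta^+)+\Phi(T_\beta^-)\ge pU_b/2.$$
By Lemma 4(ii), (6), (8), and the inequality $(2-\kappa)\beta+(1-\beta)\le2-\kappa$,
$$\mathbb E[U_b\mathbf 1_{\mathcal E_{r-1}}]=O\big(w_bN^{(2-\kappa)\beta+2(1-\beta)+5\eta}\big)=O(mN^{1-\beta})=O(M_rN^{-\eta}).\tag{10}$$
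Markov's inequality, with (9) and (10), gives $\mathbb P(\mathcal E_{r-1}\setminus\mathcal E_r)=O(N^{-\eta/2})$. Since $R$ is constant, the claim follows.

Suppose finally that the pair is open after stage $R-1$. Apply the claim for $R-1$, and apply (8) and Lemma 4(ii) with $\beta=1$. Each vector in stage $R$ then sends both $i$ and $j$ with probability $\Omega(N^{-(2-\kappa)-5\eta})$. The pair is missed with probability at most $\exp(-\Omega(N^{3\eta}))$.

A union bound shows that, with probability at least $0.99$, every pair with $|G_{ij}|\ge\epsilon-\delta$ is queried or deferred, unless (6) fails. For any other pair, Step 3 has error at most $|G_{ij}|+\delta\le\epsilon$. Altogether, with probability at least $0.9$, the size bounds hold and every entry that is not deferred has error at most $\epsilon$.

**4) Covering the deferred pairs.** In the disjoint union of the charts, a ball of radius $3^R$ contains at most $(N^{2\zeta}+1)^{3^R}\le N^{3\xi/4}$ atoms. For an atom $z$, let $B_z$ be the set of indices whose list meets the ball around $z$. Then:

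- every pair with $\operatorname{dist}_R\le3^R$ lies in some $B_z$;
- $|B_z|\le dN^{-2\eta+\xi}\le dN^{-\eta}$;
- $\sum_z|B_z|\le RQ\,dN^{3\xi/4}\le dN^\xi$.

Merge these sets greedily into $O(N^{\eta+\xi})$ sets of size at most $2dN^{-\eta}$. To cover the pairs that meet $J_R$, split $[d]$ into $\lceil N^\eta\rceil$ nearly equal parts and add $J_R$ to each. All deferred pairs now lie in $O(N^{\eta+\xi})$ principal submatrices of dimension $O(dN^{-\eta})$.

**5) Recursion.** Call $\alpha$ *attainable* if, for all $d$ and $m$, some $\epsilon$-accurate scheme with no side bits and $O(1)$ rounds uses $\widetilde O(N^\alpha)$ vectors. The value $2$ is attainable.

Suppose that $\alpha\ge2-\kappa$ is attainable. Apply its scheme to each submatrix above, using fresh vectors and taking the entrywise median of $O(\log d)$ parallel runs. A submatrix of dimension below $m$ needs only one query. With probability at least $0.99$, all these estimates have error at most $\epsilon$. They replace the earlier estimates, so errors do not accumulate.

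The cost of this step has exponent
$$\eta+\xi+(1-\eta)\alpha=\alpha+\xi-\eta(\alpha-1)\le\alpha-\xi.$$
So $\max\{2-\kappa+8\eta,\ \alpha-\xi\}$ is attainable. After at most $\lceil1/\xi\rceil$ repetitions, $2-\kappa+8\eta$ is attainable. Choosing $R\ge8/\nu$ completes the proof. ∎

### G. Proof of Theorem 3

Run Step 1 with parameters $(\delta,K')$, at a cost of $\widetilde O(N^2/K')$ vectors. Define $\beta\in[0,1]$ by $dN^{-\beta}=\max\{m,K'\}$. The choice of $K'$ gives $N^{\kappa\beta}\ge K'$.

Let each of $\lceil N^{2+2\eta}/K'\rceil$ vectors send a uniformly random subset of $T_\beta(\mathbf u)$ of size $\min\{m,|T_\beta(\mathbf u)|\}$. Query these sets and finish with Step 3. This takes three rounds and polynomial time.

Fix a pair with $|G_{ij}|\ge\epsilon-\delta$. By Lemma 4(iii),
$$\mathbb E|T_\beta^+|\le2+2K'+dN^{-\beta+\eta/2}\le4mN^{1-\beta+\eta/2}.$$
By Markov's inequality and Lemma 4(ii), one vector sends both $i$ and $j$ with probability
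$$\Omega\big(N^{-(2-\kappa)\beta-\eta/2}\,N^{-2(1-\beta)-\eta}\big)=\Omega\big(K'N^{-2-3\eta/2}\big).$$
The pair is therefore missed with probability at most $\exp(-\Omega(N^{\eta/2}))$. A union bound over pairs, with $\eta\le\nu/2$, completes the proof. ∎

### H. Proofs of Lemmas 6 and 7

*Lemma 6.* Fix two vectors $\mathbf x^+,\mathbf x^-$. For uniform $s\in\{\pm1\}^d$, let $\mathbf x^s=(x_k^{s_k})_k$ and $W=f(\mathbf x^s)$. Define
$$q_{ij}(\mathbf x^+,\mathbf x^-)=\mathbb E_s\big[(\mathbb E_s[s_is_j\mid W])^2\big].$$
This is unchanged by exchanging $x_k^+$ and $x_k^-$ for any $k$.

Although $W$ contains real numbers, it takes at most $(2d+1)^m2^{\ell_0}\le e^\ell$ values as $s$ varies. For each value $w$, let $a^w=(\mathbb E[s_is_j\mid W=w])_{i<j}$ and $V_w=\sum_{i<j}a^w_{ij}s_is_j/\|a^w\|_2$, with $V_w=0$ if $a^w=0$. Then $\|V_w\|_2\le1$ and $\mathbb E[V_W\mid W]=\|a^W\|_2$. Theorem 4 with $p=2\ell$ gives
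$$\sum_{i<j}q_{ij}=\mathbb E\|a^W\|_2^2\le\mathbb E\max_wV_w^2\le e^{2\ell/p}(p-1)^2\le4e\ell^2.$$

Now draw $\mathbf x^+,\mathbf x^-$ independently from $P$, and set
$$D=\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'L(x_i^\sigma,x_j^{\sigma'}),\qquad\bar D=\sum_{\sigma,\sigma'=\pm1}L(x_i^\sigma,x_j^{\sigma'}).$$
Integrating $L$ in either argument gives $1$. Hence, given $s$ and $\mathbf x^s$, the conditional means of $s_is_jD$ and $\bar D$ are $L-1$ and $L+3$, evaluated at $\mathbf x^s$.

Let $L_f=d(fP')/d(fP)$ and $\phi=(L_f-1)/(L_f+3)$. It follows that
$$I:=\int\frac{(L_f-1)^2}{L_f+3}\,d(fP)=\mathbb E[\phi(W)s_is_jD]=\mathbb E[\phi(W)^2\bar D].$$
We have $|D|\le\bar D$ and $|\mathbb E_s[\phi(W)s_is_j]|^2\le q_{ij}\,\mathbb E_s\phi(W)^2$. Cauchy–Schwarz gives $I\le\sqrt{I\cdot\mathbb E[\bar Dq_{ij}]}$. By symmetry,
$$I\le\mathbb E[\bar Dq_{ij}]=4\,\mathbb E[L(x_i^+,x_j^+)q_{ij}].$$
Finally, $(\sqrt x-1)^2\le3(x-1)^2/(x+3)$ for $x\ge0$, so $\mathsf H^2\le3I$. ∎

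*Lemma 7.* Write the conditional likelihood ratio of message $\tau$ as $(1+X_\tau)^2$, with $X_\tau\ge-1$. Under $P$, given the past, $X_\tau$ has mean $-h_\tau/2$ and second moment $h_\tau$. Orthogonality of martingale differences gives $\mathbb E|\sum X_\tau|\le\sqrt h+h/2$.

We also have
$$\prod_\tau(1+X_\tau)\ge1-\Big|\sum_\tau X_\tau\Big|-4\sum_\tau X_\tau^2.$$
This is trivial if $\sum X_\tau^2\ge1/4$. Otherwise it follows from $1+x\ge e^{x-x^2}$ for $|x|\le1/2$. Therefore
$$\mathrm{TV}=\mathbb E\Big(1-\prod(1+X_\tau)^2\Big)_+\le2\,\mathbb E\Big(1-\prod(1+X_\tau)\Big)_+\le2\sqrt h+9h.\qquad∎$$

### I. Proof of Theorem 2

Include all randomness of the encoders in the seed. If two matrices differ by more than $2\epsilon$ in some entry, an $\epsilon$-accurate scheme makes their transcripts differ by at least $1/3$ in total variation. One of the two is then at distance at least $1/6$ from the transcript of any chosen null matrix. For that alternative, Lemma 7 gives
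$$h\ge1/400,\tag{11}$$
with the expectation taken under the null. In each case below we bound the average of $h$ over the pairs $i<j$. Let $\mathbf E_{ij}=\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T$.

**(a)** Define $p'$ by $2/p'=2/(1+\epsilon)-\nu$, and let $p$ be its conjugate exponent. Choose $\epsilon<\rho<\min\{1,p'-1\}$. Take the null $\mathbf I$ and the alternatives $\mathbf I\pm\rho\mathbf E_{ij}$. A Gaussian integral shows that the likelihood ratio $L$ has a finite $p$-th moment under the null exactly when $p<(1+\rho)/\rho$. This holds because $p'>1+\rho$.

For any encoder $f$, Lemma 6, Hölder's inequality and $0\le q_{ij}\le1$ give
$$\operatorname*{avg}_{i<j}\mathsf H^2(fP,fP'_{ij})\le12\|L\|_p\Big(\operatorname*{avg}_{i<j}\mathbb Eq_{ij}\Big)^{1/p'}=O\big((\ell/d)^{2/p'}\big).$$
Under the null, the law of the encoder used at each time does not depend on $(i,j)$. So the average of $h$ is $O(n(\ell/d)^{2/p'})$ for either sign, and (11) proves (a).

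**(b)** Use the same matrices. We may assume that $\mathbf A$ has orthonormal columns. Let $\mathbf a_k$ be its rows, so that $\sum_k\|\mathbf a_k\|^2\le m$. The message has covariance $\mathbf I$ under the null and $\mathbf I\pm\rho\mathbf A^T\mathbf E_{ij}\mathbf A$ under an alternative.

The perturbation has spectral norm at most $\rho<1$, so
$$\mathsf H^2\le\mathrm{KL}=O\big(\|\mathbf A^T\mathbf E_{ij}\mathbf A\|_F^2\big)=O\big(\|\mathbf a_i\|^2\|\mathbf a_j\|^2\big).$$
The average of $h$ is $O(nm^2/d^2)$, which proves (b).

**(c)** We hide the pair among coordinates with heavier tails. Give $i$ and $j$ the label $1$, and give all other coordinates independent uniform labels in $\{0,1\}$. The labels are the same for all $n$ vectors.

Under the null, the coordinates are independent, with law $\mu_0=\mathcal N(0,1)$ or $\mu_1=\mathcal N(0,1/2)$ according to their labels. The alternatives set $C_{ij}=\pm\rho/2$, where $2\epsilon<\rho<1$. Inequality (11) holds for every labeling.

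Without feedback, the encoder is independent of the labels, and so are the functions $q_{ij}$. Let $\pi=\frac12(\mu_0^{\otimes2}+\mu_1^{\otimes2})$. Averaging Lemma 6 over the labels gives
$$\mathbb E\,\mathsf H^2\le12\int q_{ij}\,\psi\,d\pi^{\otimes d},\tag{12}$$
where
$$\psi=L(x_i,x_j)\,\frac{d\mu_1^{\otimes2}}{d\pi}(x_i,x_i')\,\frac{d\mu_1^{\otimes2}}{d\pi}(x_j,x_j').$$

The numerator of $\psi$ is a nondegenerate centered Gaussian density on $\mathbb R^4$ with covariance $\preceq\mathbf I$. Its denominator is at least a quarter of the standard Gaussian density. Hence $\psi=O(1)$. The measure $\pi^{\otimes d}$ does not depend on the pair, so (12) sums to $O(\ell^2)$ over $i<j$. The average of $h$ is $O(n\ell^2/d^2)$, which proves (c).

*Unit variances.* Let $4\epsilon<\rho<1/7$, and label the coordinates as before. In each vector put $x_k=g_k$ for label $0$ and $x_k=(Z+g_k)/\sqrt2$ for label $1$. Under the null, $Z,g_1,\dots,g_d$ are independent standard normals. Under the alternative, $g_i$ and $g_j$ have correlation $-\rho$. All variances equal $1$, and $C_{ij}$ changes by $\rho/2>2\epsilon$, so (11) applies.

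By joint convexity of $\mathsf H^2$, we may condition on $Z$. Then (12) holds with $\mu_1=\mathcal N(Z/\sqrt2,1/2)$. At the point $x=(Z+g)/\sqrt2$,
$$\omega(x):=\frac{d\mu_1}{d\mu_0}(x)=\sqrt2\,\exp\big(Z^2/2-(Z-g)^2/4\big).$$
Put $\vartheta=2\rho/(1+\rho)<1/4$. We have
$$\frac{d\mu_1^{\otimes2}}{d\pi}(x,x')\le2\big(\omega(x)\omega(x')\big)^\vartheta,\qquad L\le\frac{\exp\big(\vartheta(g_i-g_j)^2/8\big)}{\sqrt{1-\rho^2}}.$$
Since $(Z-g_i)^2+(Z-g_j)^2\ge(g_i-g_j)^2/2$, these bounds give $\psi=O(e^{2\vartheta Z^2})$. This bound has finite expectation over $Z$ because $\vartheta<1/4$. Summing (12) over the pairs and integrating over $Z$ again gives $O(\ell^2)$, which completes the proof. ∎

## References

[1] X. Chen, H. Yang, S. Zhao, M. R. Lyu, and I. King. Effective data-aware covariance estimator from compressed data. *IEEE Trans. Neural Netw. Learn. Syst.*, 2020. arXiv:2010.04966.

[2] M. Azizyan, A. Krishnamurthy, and A. Singh. Extreme compressive sampling for covariance estimation. *IEEE Trans. Inf. Theory*, 2018. arXiv:1506.00898.

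[3] A. J. Butte, P. Tamayo, D. Slonim, T. R. Golub, and I. S. Kohane. Discovering functional relationships between RNA expression and chemotherapeutic susceptibility using relevance networks. *PNAS*, 2000.

[4] F. Pourkamali-Anaraki and S. Becker. Preconditioned data sparsification for big data with applications to PCA and K-means. *IEEE Trans. Inf. Theory*, 2017.

[5] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NIPS*, 2014.

[6] Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018. arXiv:1803.01420.

[7] L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

[8] U. Hadar and O. Shayevitz. Distributed estimation of Gaussian correlations. *IEEE Trans. Inf. Theory*, 2019.

[9] A. W. Ledford and J. A. Tawn. Statistics for near independence in multivariate extreme values. *Biometrika*, 1996.

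[10] M. Dubiner. Bucketing coding and information theory for the statistical high-dimensional nearest-neighbor problem. *IEEE Trans. Inf. Theory*, 2010.

[11] A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. *STOC*, 2015.

[12] A. Andoni and H. Zhang. Sub-quadratic $(1+\epsilon)$-approximate Euclidean spanners, with applications. *FOCS*, 2023. arXiv:2310.05315.

[13] S. Mallat and Z. Zhang. Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.*, 1993.

[14] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Inf. Process. Lett.*, 1987.

[15] G. Fabiański, M. Pilipczuk, S. Siebertz, and S. Toruńczyk. Progressive algorithms for domination and independence. *STACS*, 2019.

[16] L. Hambardzumyan, H. Hatami, and P. Hatami. Dimension-free bounds and structural results in communication complexity. *Israel J. Math.*, 2023.

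[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX-RANDOM*, 2009.
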